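# How Rarely Can an Event-Triggered Stochastic Quantizer Transmit? Sharp Worst-Case Rates for Slowly Varying Signals in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent equilibrium seeking algorithms for aggregative games round each player's state stochastically and pass the result through an event trigger. We determine how much such a trigger can save if the value held by the receiver must be, at every step, an unbiased rounding of the current state to the adjacent levels. The input is a worst-case $d$-dimensional signal, fixed independently of the encoder's randomness, whose coordinates move by at most $1/n$ of a quantization cell per step. For $n=2^m-1$, we construct a causal encoder that transmits with probability $\log_2(n+1)/n$ per step in every dimension, and we prove that this value is exactly optimal as $d\to\infty$. Its transmission schedule does not depend on the signal. If the whole signal is known in advance and $d\ge 1+\log_2 n$, the optimal rate is $(\frac12\log_2 n+O(1))/n$. We also find the asymptotic rate when a small bias is tolerated, and we apply the encoder to closed-loop aggregate tracking over a finite horizon in large populations.

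## I. Introduction

In an aggregative game, each player needs the average decision of the population to evaluate its gradient and the coupling constraint. Decisions are often long vectors, such as consumption profiles over many time slots, so keeping this average up to date is expensive. Quantization shortens the messages, and event triggering suppresses some of them.

Several algorithms use these tools. Chen et al. [2] combined compression with a trigger for Nash equilibrium seeking, and Huo et al. [3] obtained per-iteration privacy from unbiased stochastic rounding. Zhao, Xie, Wu, Yi and Ren [1] treated generalized Nash equilibrium (GNE) seeking. They round first and then trigger on the rounded vector, with a vanishing threshold. Meng and Ma [4] later placed a randomized trigger before the quantizer.

The order of operations in [1] has a special consequence. Once the threshold is below the cell width, the receiver always holds an unbiased rounding of the *current* state, and a message is sent exactly when this rounding changes. No bound on the number of messages is proved in [1]. With fresh randomness at every step, the trigger can fire almost always, even on a constant input. We ask how far this can be improved by correlating the roundings across time and coordinates.

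The closest earlier results concern stable rounding. Suppose that each coordinate moves by at most a fraction $h$ of a cell per step. Reusing one random dither keeps the rounding unbiased and changes it with probability at most $dh$ [5], [6]. Correlated sampling [7], including recent versions with cardinality constraints [8], also has guarantees proportional to the $\ell_1$ displacement. The spherical cubes of Kindler, O'Donnell, Rao and Wigderson [9] give $O(\sqrt d\,h)$, without a guarantee of unbiasedness. All these bounds become trivial for large $d$. To our knowledge, neither a dimension-free rate nor a matching lower bound was known.

Our contributions are the following. All rates are worst-case rates, and the first three items concern signals that do not depend on the encoder's randomness.

1. For $h=1/n$ and $n=2^m-1$, Algorithm 1 has rate $\log_2(n+1)/n$ in every dimension (Theorem 1). As $d\to\infty$, no causal encoder does better (Theorem 2). For general $h\le1$, the high-dimensional optimum is within $h$ of $h\log_2(1/h)$.
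2. For signals and messages in one cell, tolerating a bias $\beta$ changes the high-dimensional optimum to $(1+o(1))\,h\log_2\frac1{h+\beta}$ as $h+\beta\to0$ (Theorem 3).
3. With advance knowledge of the signal and $d\ge1+\log_2n$, the optimum is $(\frac12\log_2n+O(1))/n$ (Theorem 4). Thus causality costs asymptotically a factor of two in high dimension.
4. If all players observe the average of the held messages, Algorithm 1 tracks the aggregate in closed loop over any fixed horizon as the population grows. A converse holds for protocols that track every slowly varying signal by averaging messages confined to the signal's cell (Theorem 5).

Section II formulates the problem and Section III states the results. Section IV gives a numerical example, Section V concludes, and the Appendix contains the proofs.

*Notations:* We write $x_{(j)}$ for the $j$-th coordinate of $x$, $t_+=\max\{t,0\}$, and $\Pi_{\mathcal D}$ for the projection onto $\mathcal D$. The indicator of an event $E$ is $\mathbb I[E]$, and $\mathbf 1$ is the all-ones vector. An *$n$-walk* is a sequence in $\{0,\dots,n\}$ whose consecutive terms differ by at most one.

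## II. Preliminaries and Problem Formulation

### A. Seeking Dynamics

Player $i\in\{1,\dots,N\}$ minimizes $J_i(x_i,\bar x)$ over a compact convex set $\Omega_i\subset\mathbb R^d$, subject to $g(\bar x)\le0$, where $\bar x=\frac1N\sum_ix_i$. Given an estimate $y_{i,k}$ of the aggregate, the iteration in [1] is

$$
\begin{aligned}
x_{i,k+1}&=\Pi_{\Omega_i}\big[x_{i,k}-\gamma_k\big(\nabla_iJ_i(x_{i,k},y_{i,k})+\lambda_{i,k}\nabla_ig(y_{i,k})\big)\big],\\
\lambda_{i,k+1}&=\Pi_{\Lambda_i}\big[\lambda_{i,k}+\gamma_kg(y_{i,k})\big],
\end{aligned}\tag{1}
$$

where $\Lambda_i$ is a bounded interval. The estimates are updated by a consensus step with a small gain. When gradients and messages are bounded, the step sizes bound the increments of both decisions and estimates. This bound on the increments is the only property of the transmitted signal that we use.

### B. Compression Method

We measure states in units of the cell width, denoted by $\theta$ in [1].

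**Definition 1.** A random vector $v$ is a *stochastic rounding* of $y\in\mathbb R^d$ if $\mathbb E[v]=y$ and, almost surely, $v_{(j)}\in\{\lfloor y_{(j)}\rfloor,\lceil y_{(j)}\rceil\}$ for all $j$.

Each coordinate then has the law prescribed in [1, Definition 4]. The number of bits and the mean square error are therefore the same as in [1]. Only the joint law is left free.

### C. Event-Triggered Mechanism

The trigger in [1] sends the rounded vector $v_k$ when its distance from the last transmitted vector is at least $\tau_k$, where $\tau_k\to0$. Distinct integer vectors are at distance at least one. Hence, once $0<\tau_k\le1$, the receiver always holds $v_k$, and the number of transmissions in $K$ steps is

$$S_K=\#\{1\le k\le K:\ v_k\ne v_{k-1}\}.$$

*Remark 1.* Let $p_j$ be the fractional part of $y_{k,(j)}$. With independent draws, the trigger fires with probability at least $1-\prod_j\max\{p_j,1-p_j\}$, which is $1-2^{-d}$ at the center of a cell. If $v_k$ is merely required to be a stochastic rounding *conditionally on past messages*, the probability is still at least $\max_j\min\{p_j,1-p_j\}$. A small worst-case rate is thus possible only if Definition 1 is imposed unconditionally, as we do below.

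### D. Problem Formulation

For $0<h\le1$, an *$h$-signal* is a deterministic sequence $y_0,\dots,y_K\in\mathbb R^d$ with $\|y_k-y_{k-1}\|_\infty\le h$.

**Definition 2.** An *encoder* maps an $h$-signal and a random seed to a sequence $v_0,\dots,v_K$. It is

- *causal* if $v_k$ depends only on $y_0,\dots,y_k$ and the seed;
- *exact* if $v_k$ is a stochastic rounding of $y_k$ for every $h$-signal and every $k$;
- *$\beta$-accurate* if $v_k\in[0,1]^d$ and $\|\mathbb E[v_k]-y_k\|_\infty\le\beta$ for every $h$-signal in $[0,1]^d$ and every $k$.

Exact encoders are $0$-accurate. A $\beta$-accurate encoder may send real numbers.

*Problem 1:* Determine

$$r(d,h)=\limsup_{K\to\infty}\ \inf_{\text{causal exact encoders}}\ \sup_{h\text{-signals}}\ \frac{\mathbb E[S_K]}K .$$

We define $r_\beta(d,h)$ in the same way for causal $\beta$-accurate encoders, and $r^{\rm nc}(d,h)$ for exact encoders that need not be causal. All three rates are nondecreasing in $d$ and $h$. The argument $d=\infty$ denotes the supremum over $d$.

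## III. Main Results

### A. Algorithm Design

The encoder rests on a decomposition of any $n$-walk into $n$ bits, only $\log_2(n+1)$ of which are renewed at each step.

**Lemma 1.** Let $n=2^m-1$ and let $(z_k)_{k\in\mathbb Z}$ be an $n$-walk. For $P\in\{1,2,4,\dots,2^{m-1}\}$, put

$$f_P(k)=\Big\lfloor\frac{z_k}P\Big\rfloor-\Big\lfloor\frac{z_k}{2P}\Big\rfloor-\Big\lfloor\frac{z_{k-P}}{2P}\Big\rfloor .$$

Then $f_P(k)\in\{0,1\}$ and $z_k=\sum_P\sum_{s=0}^{P-1}f_P(k-s)$ for all $k$.

*Proof.* See Appendix A. ∎

The encoder follows one of these $n$ bits, chosen at random, and makes the same choice in all coordinates.

---

**Algorithm 1: Stochastic Rounding with a Random Period**

**Input:** $n=2^m-1$ and a $(1/n)$-signal, with $y_k:=y_0$ for $k<0$.

**Initialize:** Draw $U$ uniformly from $[0,1)$ and, independently, $I$ uniformly from $\{1,\dots,n\}$. Set $P=2^{\lfloor\log_2I\rfloor}$.

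**For** $k=0,1,\dots,K$:

1. If $k\ge1$ and $k\not\equiv I\pmod P$, send nothing and keep $v_k=v_{k-1}$.
2. Otherwise, for each coordinate $j$, compute
$$c=\lfloor y_{k,(j)}\rfloor,\qquad z=\lfloor n(y_{k,(j)}-c)+U\rfloor,\qquad z'=\lfloor n\,\Pi_{[0,1]}(y_{k-P,(j)}-c)+U\rfloor,$$
$$v_{k,(j)}=c+\lfloor z/P\rfloor-\lfloor z/(2P)\rfloor-\lfloor z'/(2P)\rfloor,$$
and send $v_k$.

---

**Theorem 1.** For every $d$ and $n=2^m-1$, Algorithm 1 is causal and exact on $(1/n)$-signals, and it sends a message at each step $k\ge1$ with probability $m/n$. Moreover, for all $d$ and $0<h\le1$,

$$r(d,h)\le h\min\{d,\ \log_2(2/h)\}.$$

*Proof.* See Appendix A. ∎

*Remark 2.* Updating the $\ell$-th level of a hierarchy once every $2^\ell$ steps is a classical idea in oblivious simulations of tapes and counters [10], [11]. The additional requirement here is that all stored bits have equal weight and that there are exactly $n$ of them. The sending times of Algorithm 1 depend only on $I$, so they reveal nothing about the signal.

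### B. Lower Bound Analysis

The next lemma allows any causal triggering rule and unlimited memory.

**Lemma 2.** Let $n,M\ge1$ and $K\ge n$ be integers. Suppose that a causal encoder is $\beta$-accurate on the $(1/n)$-signals with values in $\{0,\frac1n,\dots,1\}^d$. Then one of these signals has

$$\mathbb E[S_K]\ge(K-n+1)\left[\frac{M}{(M+2)n}\log_2\frac{n+1}{1+(M+2)\beta n}-\frac{6n^2}{\sqrt d}\right]-1 .$$

*Proof.* See Appendix B. ∎

**Theorem 2.** For all integers $d,n\ge1$,

$$r(d,1/n)\ge\frac{\log_2(n+1)}n-\frac{6n^2}{\sqrt d}.$$

Consequently,

$$r(\infty,1/n)=\frac{\log_2(n+1)}n\qquad\text{whenever }n=2^m-1,$$

and $|r(\infty,h)-h\log_2(1/h)|\le h$ for every $0<h\le1$.

*Proof.* See Appendix C. ∎

Thus, for $n=2^m-1$ and $d\to\infty$, no event trigger has a better worst-case rate than a periodic schedule with a random period and phase. The logarithm persists when unbiasedness is relaxed.

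**Theorem 3.** For all $d$ and $0\le\beta\le1$, we have $r_\beta(d,h)\le h\log_2(2/\max\{h,\beta\})$. As $h+\beta\to0$,

$$r_\beta(\infty,h)=(1+o(1))\,h\log_2\frac1{h+\beta}.$$

*Proof.* See Appendix C. ∎

For comparison, sampling and holding with a fixed period needs a rate of order $h/(h+\beta)$ to keep the bias below $\beta$.

*Remark 3.* The restriction on the range of the messages is essential. Suppose that $v_0=y_0$ and that, with probability $h$ at each step, the encoder sends $y_{k-1}+(y_k-y_{k-1})/h$. By induction, $\mathbb E[v_k]=y_k$. The error in each coordinate is at most $1+h\cdot(\text{age of the message})$, so its variance is bounded. This encoder has rate $h$, but its messages leave the cell.

### C. Noncausal Encoders

Players who know the game may be able to predict their trajectories. The next two results determine what perfect prediction is worth.

**Lemma 3.** For every integer $n\ge1$, there are weights $\nu_1,\dots,\nu_n\ge0$ with $\sum_PP\nu_P=n$ and $\sum_P\nu_P\le\frac12\log_2n+3$ such that every $n$-walk $z_0,\dots,z_K$ has a representation

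$$z_k=\sum_P\nu_P\sum_{s=0}^{P-1}f_P(k-s),\qquad 0\le k\le K,\tag{2}$$

with all $f_P(a)\in[0,1]$.

*Proof.* See Appendix D. ∎

**Theorem 4.** For all $d$ and $0<h\le1$,

$$r^{\rm nc}(d,h)\ge\frac h2\min\{d,\ 1+\lfloor\log_2(1/h)\rfloor\}.$$

For all integers $d,n\ge1$, we have $r^{\rm nc}(d,1/n)\le(\frac12\log_2n+3)/n$. In particular, if $d\ge1+\log_2n$, then

$$\tfrac12\log_2n\ \le\ n\,r^{\rm nc}(d,1/n)\ \le\ \tfrac12\log_2n+3 .$$

*Proof.* See Appendix E. ∎

Theorems 1 and 4 also solve Problem 1 up to a constant factor in every finite dimension. For $n=2^m-1$, they give $\frac12\min\{d,m\}\le n\,r(d,1/n)\le\min\{d,m\}$.

### D. Aggregate Tracking in Large Populations

Let $v_{i,k}$ be the held message of player $i$. Suppose that all players observe $\hat x_k=\frac1N\sum_iv_{i,k}$, through a complete graph or a coordinator. We count only the players' transmissions.

**Assumption 1.** For some integer $R\ge1$, each decision $x_{i,k}\in[0,R]^d$ is a deterministic function of $\hat x_0,\dots,\hat x_{k-1}$. For all values of these arguments in $[0,R]^d$, we have $\|x_{i,k}-x_{i,k-1}\|_\infty\le1/n$.

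Iteration (1) with $y_{i,k}=\hat x_k$ satisfies Assumption 1 if $x_{i,0}\in\Omega_i\subseteq[0,R]^d$ and $\gamma_kG\le1/n$, where $G$ is a uniform bound on the Euclidean norm of the gradient term.

**Theorem 5.** Fix $d$, $n=2^m-1$ and $K\ge n$.

(a) Under Assumption 1, let each player encode its decisions by an independent copy of Algorithm 1. Then each player sends with probability $m/n$ at each step $k\ge1$. For $0<\alpha<1$, with probability at least $1-\alpha$,

$$\max_{k\le K}\|\hat x_k-\bar x_k\|_\infty\le\sqrt{\frac{dK\ln(RN+1)+\ln(2d(K+1)/\alpha)}{2N}} .$$

(b) For each $N$, consider any causal protocol with messages in $[0,1]^d$, in which the players may share all their information and randomness. Suppose that, whenever all players follow a common $(1/n)$-signal $y$ in $[0,1]^d$, we have $\hat x_k\to y_k$ in probability as $N\to\infty$, for every $k\le K$. Then the worst-case expected number of transmissions per player has limit inferior at least

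$$(K-n+1)\Big(\frac mn-\frac{6n^2}{\sqrt d}\Big)-1 .$$

*Proof.* See Appendix F. ∎

*Remark 4.* Theorem 5 is a finite-horizon statement. We do not claim that the networked algorithm of [1] converges when its compressor is replaced by Algorithm 1. The analysis in [1] uses conditional unbiasedness, which rules out a small worst-case rate by Remark 1.

## IV. Numerical Example

Table I evaluates Lemma 1 for $n=7$, with $z_k=0$ for $k<0$. The row for period $P$ shows how many of its $P$ phases hold the bit 1. The three rows sum to $z_k$, although only one phase per row is renewed at each step.

*Table I: Decomposition of a 7-walk*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $z_k$ | 0 | 1 | 2 | 3 | 4 | 5 | 4 | 3 | 2 |
| $P=1$ | 0 | 1 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| $P=2$ | 0 | 0 | 1 | 2 | 2 | 2 | 1 | 0 | 0 |
| $P=4$ | 0 | 0 | 0 | 0 | 1 | 2 | 3 | 3 | 2 |

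Table II evaluates the formulas for a daily consumption profile with $d=96$ slots and $n=1023$. The three encoders have the same message length and the same mean square error.

*Table II: Worst-case transmissions per step*

| Encoder | Rate |
|---|---|
| Independent draws with the trigger of [1] | at least $1-2^{-96}$ |
| One reused dither | $96/1023\approx0.094$ |
| Algorithm 1 | $10/1023\approx0.0098$ |
| Lower bound for all exact encoders | $5/1023\approx0.0049$ |

## V. Conclusion

We determined the cost of keeping an unbiased rounding of a slowly varying vector up to date. For increments $1/n$ with $n=2^m-1$, the optimal causal worst-case rate in high dimension is exactly $\log_2(n+1)/n$, and a schedule that ignores the signal attains it. Advance knowledge of the signal asymptotically halves this rate. The exact value for other $n$, and the smallest dimension at which the factor of two appears, remain open.

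## VI. Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Put $a=\lfloor z_k/P\rfloor$ and $b=\lfloor z_{k-P}/P\rfloor$. Since $|z_k-z_{k-P}|\le P$, we have $|a-b|\le1$. Moreover, $f_P(k)=\lceil a/2\rceil-\lfloor b/2\rfloor$. This equals $1$ for $b=a-1$, equals $a\bmod 2$ for $b=a$, and equals $0$ for $b=a+1$.

Let $Z_P=\sum_{s=0}^{P-1}\lfloor z_{k-s}/P\rfloor$. Then $\sum_{s=0}^{P-1}f_P(k-s)=Z_P-Z_{2P}$. The sum over $P$ telescopes to $Z_1-Z_{2^m}=z_k$, because the walk stays below $2^m$. ∎

*From representations to encoders.* Suppose that $\sum_PP\nu_P=n$ and that every $n$-walk has a representation (2). We construct an exact encoder for $(1/n)$-signals that sends with probability $\sum_P\nu_P/n$ at each step.

Draw a period $P$ with probability $P\nu_P/n$ and a uniform residue modulo $P$. Call the integers in this residue class *ticks*. Any given time is a tick with probability $\sum_P\nu_P/n$. Draw $U$ uniformly from $[0,1)$, independently.

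Fix a coordinate and drop its index. For each $c\in\mathbb Z$, the sequence

$$z^c_k=\lfloor n\,\Pi_{[0,1]}(y_k-c)+U\rfloor$$

is an $n$-walk, and $\mathbb E[z^c_k]=n\,\Pi_{[0,1]}(y_k-c)$. Let $f^c$ represent it. At each tick $a$, draw a bit with mean $f^c_P(a)$ and hold it until the next tick. Denote the bit held at time $k$ by $b^c_k$. By (2),

$$\mathbb E[b^c_k\mid U]=\sum_P\frac{P\nu_P}n\cdot\frac1P\sum_{s=0}^{P-1}f^c_P(k-s)=\frac{z_k^c}n .$$

Hence $\mathbb E[b_k^c]=\Pi_{[0,1]}(y_k-c)$. In particular, almost surely, $b^c_k=1$ for $c<\lfloor y_k\rfloor$ and $b^c_k=0$ for $c>\lfloor y_k\rfloor$. Therefore

$$v_k:=\sum_{c\ge0}b^c_k-\sum_{c<0}(1-b^c_k)=\lfloor y_k\rfloor+b_k^{\lfloor y_k\rfloor}\tag{3}$$

is a stochastic rounding of $y_k$. By the first expression in (3), it changes only at ticks. All coordinates share the ticks, which proves the claim.

*Theorem 1.* Apply this construction to Lemma 1, with $\nu_P=1$ for $P=1,2,4,\dots,2^{m-1}$ and $\nu_P=0$ otherwise. At a tick, (3) is the formula in Algorithm 1. The same is true at $k=0$, because the signal is constant for $k\le0$. This proves the first assertion.

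The exact encoder $v_k=\lfloor y_k+U\mathbf 1\rfloor$ changes with probability at most $\|y_k-y_{k-1}\|_1\le dh$. Hence $r(d,h)\le dh$.

For the remaining bound, take $n=2^m-1$ and $Q=\lceil hn\rceil\le n$. Divide each step of an $h$-signal into $Q$ equal substeps. This gives a $(1/n)$-signal. Run Algorithm 1 on it and read the output at the original times. The resulting encoder is causal and exact, and its rate is at most

$$\sum_P\frac Pn\min\{1,Q/P\}=\frac1n\sum_{\ell=0}^{m-1}\min\{2^\ell,Q\}.$$

Let $b=\lfloor\log_2Q\rfloor$ and $x=2^{b+1}/Q\in(1,2]$. By convexity, $x-\log_2x\le1$. The last sum therefore satisfies

$$2^{b+1}-1+(m-1-b)Q\le Q\,(x-\log_2x+m-\log_2Q)\le Q\log_2\frac{2^{m+1}}Q .$$

Letting $m\to\infty$ gives $r(d,h)\le h\log_2(2/h)$. ∎

### B. Proof of Lemma 2

*Step 1: Counting transmissions.* Partition $\{0,\dots,K\}$ into maximal runs on which $v_k$ is constant. If $k$ lies in a run that starts at $a$ and has length $L$, put

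$$T_k=(k-a)+L .$$

Along this run, $T_k$ takes the values $L,\dots,2L-1$. Let $w(x)=\log_2(1+1/x)$. These weights, familiar from de Bruijn and Erdős [12], satisfy $\sum_{T=L}^{2L-1}w(T)=1$. Thus

$$S_K+1=\sum_{k=0}^Kw(T_k).\tag{4}$$

*Step 2: A random signal.* The coordinates are independent copies of the following process, independent of the seed. Let $\xi_0$ be uniform on the cycle $\mathbb Z/2n\mathbb Z$. Independently, let $\sigma_1$ be a uniform sign, and let each later sign $\sigma_{s+1}$ equal $-\sigma_s$ with probability $p=1/(2n)$ and $\sigma_s$ otherwise. Set

$$\xi_s=\xi_{s-1}+\sigma_s,\qquad y_s=\operatorname{dist}(\xi_s,0)/n .$$

Each $\xi_s$ is uniform and independent of the sign sequence. It suffices to prove the bound on average over this signal.

Fix $n\le k\le K$ and $1\le i\le n$, and put $k_0=k-i$. For $1\le t\le i$, define two events for a single coordinate:

- $A_t$: $\xi_{k_0}=0$, and the next $t$ signs are equal;
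- $D_t$: $A_t$ holds, and the following $t$ signs all have the opposite value.

On $A_i$, the coordinate climbs from $0$ at time $k_0$ to $i/n$ at time $k$. On $D_t$, it is back at $0$ at time $k_0+2t$. We have

$$\mathbb P(A_t)=\frac{(1-p)^{t-1}}{2n}\ge\frac1{4n},\qquad \mathbb P(D_t)=\frac{p(1-p)^{2t-2}}{2n}\ge\frac1{4en^2}\ge\frac1{11n^2}.$$

For such an event $E$ and a vector $v\in[0,1]^d$, write

$$\langle v,E\rangle=\frac1{d\,\mathbb P(E)}\sum_{j=1}^dv_{(j)}\,\mathbb I[E\text{ holds in coordinate }j]\ \ge0 .$$

Conditioning on the entire process and using $\beta$-accuracy gives

$$\mathbb E\langle v_k,A_i\rangle\ge\frac in-\beta,\qquad \mathbb E\langle v_{k_0},A_i\rangle\le\beta,\qquad \mathbb E\langle v_{k_0+2t},D_t\rangle\le\beta,\tag{5}$$

where the last bound applies when $k_0+2t\le K$.

*Step 3: The use of causality.* Let $1\le s\le t\le i$. Let $\mathcal F$ be generated by the seed and the processes of all coordinates up to time $k_0+s$. Let $Y_j$ be the value of

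$$\frac{\mathbb I[A_i]}{\mathbb P(A_i)}-\frac{\mathbb I[D_t]}{\mathbb P(D_t)}$$

in coordinate $j$. Given $\mathcal F$, both terms have expectation $\mathbb I[A_s]/\mathbb P(A_s)$. Hence the $Y_j$ are conditionally independent and centered. Also, $\mathbb E[Y_j^2]\le4n+11n^2\le16n^2$. The vector $v_{k_0+s}\in[0,1]^d$ is $\mathcal F$-measurable, so a second moment bound gives

$$\mathbb E\big|\langle v_{k_0+s},A_i\rangle-\langle v_{k_0+s},D_t\rangle\big|\le\frac{4n}{\sqrt d}.\tag{6}$$

By independence of the coordinates, we also have

$$\mathbb E\big|\langle\mathbf 1,A_i\rangle-1\big|\le2\sqrt{n/d}.\tag{7}$$

*Step 4: Runs must often be short.* Let $q=\lceil i/M\rceil$. For $1\le s\le i$, put $t(s)=\min\{i,q\lceil s/q\rceil\}$. Then $s\le t(s)\le s+q-1$, and $t(s)$ takes at most $M$ values.

Let $X=\langle v_k,A_i\rangle$, and let the run containing $k$ start at $a$ and have length $L$. At least one of the following cases occurs.

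**Case 1:** $T_k\le i+2q-2$. Then $X\le1+|\langle\mathbf 1,A_i\rangle-1|$.

**Case 2:** $a\le k_0$. Then $X=\langle v_{k_0},A_i\rangle$.

**Case 3:** $a=k_0+s$ with $1\le s\le i$, and $T_k\ge i+2q-1$. Since $T_k=i-s+L$, we have $L\ge s+2q-1$. The run therefore ends no earlier than $k_0+2s+2q-2$, which is at least $k_0+2t(s)$. Thus $v_k=v_{k_0+s}=v_{k_0+2t(s)}$, and

$$X\le\langle v_{k_0+2t(s)},D_{t(s)}\rangle+\big|\langle v_{k_0+s},A_i\rangle-\langle v_{k_0+s},D_{t(s)}\rangle\big| .$$

All these terms are nonnegative, so in every case

$$
\begin{aligned}
X\le{}&\mathbb I[T_k\le i+2q-2]+|\langle\mathbf 1,A_i\rangle-1|+\langle v_{k_0},A_i\rangle\\
&+\sum_t\langle v_{k_0+2t},D_t\rangle+\sum_{s=1}^i\big|\langle v_{k_0+s},A_i\rangle-\langle v_{k_0+s},D_{t(s)}\rangle\big| .
\end{aligned}
$$

Here $t$ ranges over the distinct values of $t(s)$ with $k_0+2t\le K$.

Put $\mu=1+2/M$, $x=(M+2)\beta n$ and $\varepsilon=6n^2/\sqrt d$. Take expectations, apply (5)–(7), and note that $i+2q-2\le\mu i$. This yields

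$$\mathbb P(T_k\le\mu i)\ge\frac{(i-x)_+}n-\varepsilon,\qquad1\le i\le n.\tag{8}$$

*Step 5: Summation.* If $x\ge n$, the lemma is trivial, so assume $x<n$. Put $w_i=w(i)$ for $i\le n$ and $w_{n+1}=0$. The function $w$ is decreasing, and $w(\mu i)\ge w_i/\mu$ by concavity of the logarithm. Hence

$$w(T_k)\ge\frac1\mu\sum_{i=1}^n(w_i-w_{i+1})\,\mathbb I[T_k\le\mu i].$$

Summation by parts gives

$$\sum_{i=1}^n(w_i-w_{i+1})(i-x)_+=\int_x^nw(\lceil s\rceil)\,ds\ge\log_2\frac{n+1}{1+x}.$$

The inequality holds because $\int_0^xw(\lceil s\rceil)\,ds$ is the linear interpolant, at the integers, of the concave function $\log_2(1+x)$. Since $w_1=1$, (8) now implies

$$\mathbb E[w(T_k)]\ge\frac1{\mu n}\log_2\frac{n+1}{1+x}-\varepsilon .$$

Summing over $n\le k\le K$ in (4) completes the proof. ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2.* Apply Lemma 2 with $\beta=0$, and let $K$ and $M$ tend to infinity. This gives the first bound, and Theorem 1 then gives the equality.

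For general $h$, take $n=\lceil1/h\rceil$, so that $h\ge1/n\ge h/(1+h)\ge h-h^2$. Then

$$r(\infty,h)\ge(h-h^2)\log_2(1/h)\ge h\log_2(1/h)-h .$$

The corresponding upper bound is in Theorem 1. ∎

*Theorem 3.* Exact encoders are $\beta$-accurate, so $r_\beta(d,h)\le h\log_2(2/h)$.

Now let $\beta>0$ and $n=2^m-1$, and let $b$ be the largest integer with $2^b-1\le\beta n$. Modify Algorithm 1 to output $0$ at all times when $P<2^b$. This happens with probability $(2^b-1)/n\le\beta$, so the modified encoder is $\beta$-accurate. Its rate is at most $(m-b)/n$. Moreover, $m-b\le\log_2(2/\beta)$, because $2^{b+1}>\beta n+1\ge\beta2^m$. Divide each step into $\lceil hn\rceil$ substeps as in Appendix A, and let $m\to\infty$. This gives $r_\beta(d,h)\le h\log_2(2/\beta)$.

For the lower bound, take $n=\lceil1/h\rceil$. Then $1+(M+2)\beta n\le(M+2)n(h+\beta)$, so Lemma 2 gives

$$r_\beta(\infty,h)\ge\frac M{M+2}\cdot\frac h{1+h}\log_2\frac1{(M+2)(h+\beta)} .$$

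Divide by $h\log_2\frac1{h+\beta}$, let $h+\beta\to0$, and then let $M\to\infty$. ∎

### D. Proof of Lemma 3

*Step 1: The weights.* Let $C=1/(2\ln2)$ and $B=6-3C$, and note that $B\ge2C$. Define

$$\kappa(s)=\Big(1-\frac sn\Big)_+\Big(\frac Cs+\frac Bn\Big)=\Big(\frac Cs+\frac{B-C}n-\frac{Bs}{n^2}\Big)_+,\qquad s>0,$$

$$\nu_P=\int_{-1}^1(1-|t|)\,\kappa(P+t)\,dt,\qquad P=1,2,\dots$$

The function $\kappa$ is convex and nonincreasing. Hence so is the sequence $(\nu_P)$, and $\nu_P=0$ for $P>n$.

If $\phi$ is continuous, linear between consecutive integers, and $\phi(0)=0$, then $\sum_P\nu_P\phi(P)=\int_0^n\phi\kappa$. Taking $\phi(s)=s$ and $\phi(s)=\min\{s,1\}$ gives

$$\sum_PP\nu_P=n\Big(\frac C2+\frac B6\Big)=n,\qquad\sum_P\nu_P\le C(1+\ln n)+\frac B2\le\frac12\log_2n+3 .$$

Next, put $\Gamma(u)=\int_0^n(\min\{s,2u-s\})_+\,\kappa(s)\,ds$. For $0\le u\le n/2$, direct integration gives

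$$\Gamma(u)=u+\frac{(B-C)u^2}n-\frac{Bu^3}{n^2}\ge u .$$

On $[n/2,n]$, the function $\Gamma$ is concave, and $\Gamma(n)=n$. Therefore

$$\sum_P\nu_P\,(\min\{P,2u-P\})_+=\Gamma(u)\ge u,\qquad u=1,\dots,n.\tag{9}$$

*Step 2: Reduction to a cut inequality.* This step is the usual duality between flows and cuts. For $A\subseteq\mathbb Z$, define

$$\operatorname{cap}(A)=\sum_{a\in A,\ b\notin A,\ a<b}\nu_{b-a}.$$

The vectors representable by (2) form a compact convex set. By the separation theorem, it suffices to show that every real sequence $\psi$ supported in $\{0,\dots,K\}$ satisfies

$$\sum_k\psi_kz_k\le\sum_P\sum_{a\in\mathbb Z}\nu_P\big(\Psi(a)-\Psi(a+P)\big)_+,\qquad\text{where }\Psi(a)=\sum_{k\ge a}\psi_k .$$

Extend $z$ to a finitely supported $n$-walk on $\mathbb Z$. The left side equals $\sum_a\Psi(a)(z_a-z_{a-1})$. Integrating over the level sets $A=\{\Psi>t\}$ reduces the claim to

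$$\sum_{a\in A}(z_a-z_{a-1})\le\operatorname{cap}(A)\tag{10}$$

for sets $A$ whose indicator is eventually constant in both directions.

We may assume that $A$ is finite. If $A$ contains a left half-line, removing a remote left half-line changes neither side of (10). If $A$ contains a right half-line, remove all its elements beyond a remote point $a^*$, and add $(n-|k-a^*|)_+$ to $z_k$. This increases both sides by $n$.

*Step 3: Two properties of the capacity.* Write a finite set $A$ as a word, with $+$ on $A$ and $-$ elsewhere. Append at least $n$ minus signs and close the word into a cycle. Measure distances forward along the cycle. This does not change the capacity. With $\Sigma=\sum_P\nu_P$, counting outgoing or incoming pairs gives

$$\operatorname{cap}=N_+\Sigma-\sum_{(+,+)}\nu_{\rm dist}=N_-\Sigma-\sum_{(-,-)}\nu_{\rm dist}.\tag{11}$$

Here $N_\pm$ counts the letters of each sign, and the sums run over ordered pairs of distinct positions with the indicated signs. Two properties follow.

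(i) *Deleting a letter does not increase the capacity.* Use the expression in (11) for the opposite sign. No distance increases, and $\nu$ is nonincreasing.

(ii) *If a maximal block of equal letters is slid one place left or one place right, the mean of the two resulting capacities is at most the original capacity.* Use the expression in (11) for the sign of the block. Each distance that changes moves by $+1$ in one slide and by $-1$ in the other. It remains positive, and $\nu$ is convex.

*Step 4: Reduction to Dyck words.* Let $\zeta$ be the walk that equals $0$ far to the left and obeys

$$\zeta_a=\min\{n,\zeta_{a-1}+1\}\ \ (a\in A),\qquad\zeta_a=\max\{0,\zeta_{a-1}-1\}\ \ (a\notin A).$$

Put $e=\zeta-z$. We claim that

$$(e_a)_+-(e_{a-1})_+\le\mathbb I[a\in A]\,(e_a-e_{a-1}).$$

If $a\in A$, either $\zeta$ rises and $e_a\ge e_{a-1}$, or $\zeta$ stays at $n$ and $e_a,e_{a-1}\ge0$. If $a\notin A$, either $\zeta$ falls and $e_a\le e_{a-1}$, or $\zeta$ stays at $0$ and $e_a\le0$. The claim holds in all four cases.

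Summing over $a$ shows that the left side of (10) is at most the number $u$ of upward steps of $\zeta$. Delete the letters at which $\zeta$ does not move, keeping the padding. What remains is a Dyck word of height at most $n$: its partial sums stay in $[0,n]$ and end at $0$. It has $u$ plus signs. By (i), it suffices to prove that every such word has capacity at least $u$.

*Step 5: The extremal words.* Among these words, consider those of least capacity, and choose one with the largest area under its path. Suppose that some maximal block touches neither height $0$ nor height $n$. Both slides of this block give admissible words, and by (ii) both have least capacity. One of them has larger area, which is a contradiction.

Hence every block touches $0$ or $n$. Each excursion from $0$ therefore has one of the forms

$$+^{t}\,-^{t}\quad(t\le n),\qquad\qquad+^n\,(-^{t_1}+^{t_1})\cdots(-^{t_l}+^{t_l})\,-^n\quad(t_1,\dots,t_l<n).$$

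We count only pairs within one excursion. An excursion of the first form contributes $\Gamma(t)\ge t$, by (9).

In an excursion of the second form, fix $P\le n$. The first $P$ letters are plus signs and the last $P$ are minus signs. By telescoping, the pairs $(+,-)$ at distance $P$ outnumber the pairs $(-,+)$ by exactly $P$. The contribution is therefore at least

$$\sum_PP\nu_P+\sum_j\Gamma(t_j)\ge n+\sum_jt_j .$$

In both cases, the contribution is at least the number of plus signs in the excursion. This proves (10). ∎

### E. Proof of Theorem 4

The upper bound follows from Lemma 3 and the construction in Appendix A.

For the lower bound, let $m=\min\{d,1+\lfloor\log_2(1/h)\rfloor\}$. Consider the $h$-signal

$$y_{k,(j)}=h\operatorname{dist}(k,2^j\mathbb Z),\qquad j=1,\dots,m,$$

with all other coordinates zero. It lies in $[0,1]^d$. The sets

$$E_j=\{v:\ v_{(1)}=\dots=v_{(j-1)}=0,\ v_{(j)}=1\},\qquad j=1,\dots,m,$$

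are disjoint.

If $k$ is a multiple of $2^j$, then $y_{k,(j)}=0$, so $v_k\notin E_j$ almost surely. If $k$ is an odd multiple of $2^{j-1}$, the first $j-1$ coordinates of $y_k$ vanish, so $\mathbb P(v_k\in E_j)=h2^{j-1}$. The expected number of entries into $E_j$ is thus at least $\lfloor K/2^j\rfloor h2^{j-1}$.

Each transmission enters at most one of the sets $E_j$. Summing over $j$, dividing by $K$ and letting $K\to\infty$ gives $r^{\rm nc}(d,h)\ge mh/2$. ∎

### F. Proof of Theorem 5

(a) The sending times depend only on the seeds, which gives the first assertion.

Let $\mathcal H$ be the set of sequences of $K$ points of $\{0,\frac1N,\dots,R\}^d$, so that $|\mathcal H|=(RN+1)^{dK}$. Substituting a fixed $H\in\mathcal H$ for $(\hat x_0,\dots,\hat x_{K-1})$ in Assumption 1 gives deterministic $(1/n)$-signals $x_i^H$. Let $v_i^H$ be their encodings under the players' seeds.

For fixed $H$, $k$ and $j$, the variables $v^H_{i,k,(j)}$ are independent across players. They have means $x^H_{i,k,(j)}$ and lie in intervals of length one. By Hoeffding's inequality, their average differs from its mean by more than $t$ with probability at most $2e^{-2Nt^2}$.

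Take a union bound over $H$, $k$ and $j$, as in description-length arguments for adaptive data analysis [13]. With probability at least $1-\alpha$, the stated error bound holds for all $H$ simultaneously. By causality and induction on $k$, the closed-loop run coincides with $(x_i^H,v_i^H)$ for the realized sequence $H\in\mathcal H$. The bound therefore holds for this run.

(b) Feed a common signal to all players and output the messages of one player chosen uniformly at random. This defines a causal encoder. Its mean output is $\mathbb E[\hat x_k]$, and its expected number of changes is at most the expected number of transmissions per player.

Lemma 2 involves only finitely many signals. By bounded convergence, the encoder is $\beta_N$-accurate on them, with $\beta_N\to0$. Apply Lemma 2, let $N\to\infty$, and then let $M\to\infty$. ∎
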